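\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}{\bf Proposition}[section]
\newtheorem{cor}{\bf Corollary}[section]
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title[Stopping games with held actions]{Zero-Sum Stochastic Games with Stopping when Actions are Held between Jumps: Value and Chattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a zero-sum game of control and stopping for a continuous-time Markov chain in which actions are drawn privately and held until the next jump, while stopping is allowed at any time. Under drift and continuity conditions, and with ordered stopping pay-offs, the game has a value and a stationary saddle point. The value can differ from that of the usual model with averaged rates. For finite action sets, stopping distributions made of atoms and densities suffice, but finitely many phases do not. With two states and four actions, there is a non-empty open set of rewards and additive transition rates on which every saddle point shows Fuller's phenomenon: the action with which a player is willing to stop changes infinitely often in a bounded time. The same happens in a Dynkin game with four private types per player.
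\end{abstract}

\maketitle

\section{INTRODUCTION}
This article is about a zero-sum game in which two players control a continuous-time Markov chain and either of them may stop it. Pal and Saha \cite{PS} showed, under drift and continuity conditions, that such a game has a value and that it is optimal to stop on first entering a certain set of states. In their description of the play, the chosen actions stay in force until the next jump. In their analysis, as is customary, a randomized control acts through averaged rates, which amounts to redrawing the action continuously. We ask what happens if the action is drawn once and held. The length of the current sojourn is then evidence about the opponent's action, and so is the fact that the opponent has not stopped. There is therefore a reason to stop between jumps. What do the optimal stopping rules look like?

We first show, under assumptions implied by those of \cite{PS}, that this game has a value and a stationary saddle point (Theorem \ref{value}). For finite action sets, no singular continuous stopping distribution is needed (Theorem \ref{regular}). One might then expect a sojourn to split into finitely many phases, at least on bounded time intervals. Our main result, Theorem \ref{main}, shows that this is false. It concerns games with two states and four actions per player in which the jump rate is a sum of contributions of the two players. On a non-empty open set of such games, in \emph{every} saddle point, the times at which a player holding action $1$ may stop fill infinitely many disjoint intervals that accumulate at a finite time. On a one-parameter subfamily, the distances of successive switches from the accumulation point have limiting ratio $\varphi+\sqrt\varphi$, where $\varphi$ is the golden ratio. We do not claim that four actions are needed, or that the effect survives non-additive perturbations of the rates.

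Stopping games go back to Dynkin \cite{Dy}. For games with control and stopping see \cite{GR} in discrete time and \cite{PS,GZ} for chains with averaged rates. Guo and Zheng \cite{GZ} allow signed pay-offs, unordered stopping pay-offs and history-dependent controls, and entrance times remain optimal. Held actions are standard in semi-Markov games \cite{LS}, but in the semi-Markov stopping game of \cite{BBPS} the players stop at decision epochs. For a single controller, changing the action between jumps brings no gain \cite{Fe}. Dynkin games with private information given by nature are studied in \cite{GG,DMP,DPS}, which give existence of a value, existence of saddle points and martingale characterizations. Our existence proof borrows the minimax approach of \cite{TV,DMP} and the treatment of ties in \cite{GG}. In optimal control, accumulation of switches was discovered by Fuller \cite{Fu} and shown to be stable by Kupka \cite{Ku}; see also \cite{Ma,BM,ZB}. We know of no earlier instance of it in a zero-sum stopping game. Corollary \ref{types} shows that it also occurs in the setting of \cite{DMP}, with four types per player and deterministic analytic pay-offs.

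Section 2 sets up the game and Section 3 establishes the value. Section 4 treats finite action sets and Section 5 proves chattering. Section 6 compares the value with that of \cite{PS}.

\section{Game Formulation}
As in \cite{PS}, the data are $\{S,U,V,q,r,\psi_1,\psi_2\}$ and a discount rate $\alpha>0$. The state space $S$ is countable. The action sets $U$ of player $I$ (the minimizer) and $V$ of player $II$ (the maximizer) are compact metric spaces. The rates $q(j|i,a,b)$ are conservative, and we put
\[
q_i(a,b)=\sum_{j\ne i}q(j|i,a,b),\qquad q(i)=\sup_{a,b}q_i(a,b)<\infty .
\]
Player $II$ is paid at rate $r(i,a,b)$. She receives $\psi_1(i)$ if player $I$ stops first in state $i$, and $\psi_2(i)$ if she stops first or both stop together.

A \emph{plan} of player $I$ is a pair $(a,s)\in U\times[0,\infty]$. It means: hold action $a$, and stop after time $s$ unless the chain has jumped by then. We call $s$ the \emph{alarm}. Plans $(b,t)$ of player $II$ are defined likewise. A \emph{mixed plan} is a probability measure on plans. Nothing is observed between jumps, so mixed plans describe all randomized stopping rules for one sojourn.

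Stage $n$ begins at time $T_n$ in state $i_n$, with $T_0=0$. The players privately and independently draw plans $(a_n,s_n)$ and $(b_n,t_n)$. Put $\theta_n=s_n\wedge t_n$. The holding time $H_n$ is exponential with parameter $q_{i_n}(a_n,b_n)$. If $H_n<\theta_n$, then $T_{n+1}=T_n+H_n$, and $i_{n+1}=j\neq i_n$ with probability proportional to $q(j|i_n,a_n,b_n)$. Otherwise there is no further stage, $T_k=\infty$ for $k>n$, and terms belonging to these stages are read as zero. The pay-off of stage $n$ is
\[
\zeta_n=r(i_n,a_n,b_n)\int_0^{H_n\wedge\theta_n}e^{-\alpha t}dt
+e^{-\alpha\theta_n}1_{\{\theta_n\le H_n\}}\big(\psi_1(i_n)1_{\{s_n<t_n\}}+\psi_2(i_n)1_{\{s_n\ge t_n\}}\big).
\]
A \emph{strategy} selects the mixed plan of each stage as a measurable function of the states and jump times so far and of all earlier plans. It is \emph{stationary} if it uses only the current state. For strategies $\pi^1,\pi^2$ the criterion is
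\[
J(i,\pi^1,\pi^2)=E_i^{\pi^1,\pi^2}\sum_{n\ge0}e^{-\alpha T_n}\zeta_n .
\]
Value, optimal strategy and saddle point have their usual meanings. We assume the following.

\medskip
\noindent{\bf Assumption (B1):} There are functions $W_0\ge1$ and $W_1$ on $S$ and constants $0<\beta<\alpha<\gamma$ such that $(\alpha+q(i))W_0(i)\le W_1(i)$ and
\[
\sum_jq(j|i,a,b)W_0(j)\le\beta W_0(i),\qquad \sum_jq(j|i,a,b)W_1(j)\le\gamma W_1(i)
\]
for all $i,a,b$.

\medskip
\noindent{\bf Assumption (B2):}

\noindent{\bf (i)} $r(i,a,b)$, $q(j|i,a,b)$ and $\sum_jq(j|i,a,b)W_0(j)$ are continuous in $(a,b)$;

\noindent{\bf (ii)} $|r|,|\psi_1|,|\psi_2|\le MW_0$ for a constant $M$, and $\psi_2<\psi_1$.

\medskip
These follow from (A1) and (A2) of \cite{PS}. In the notation used there, take any $\beta\in(0,\alpha)$, $W_0=1+\sum_n\beta^{1-n}w_n$, and for $W_1$ a large multiple of $W_0+\tilde W$. The required continuity follows from Dini's theorem.

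\section{Existence of Value and Saddle Point Equilibrium}
We begin with a single sojourn. Let $c$ and $\lambda>0$ be continuous functions of $(a,b)$, let $\psi_2<\psi_1$ be numbers, and put $\Delta=\psi_1-\psi_2$. The \emph{sojourn game} has pay-off
\begin{equation}\label{K}
K(a,s;b,t)=\psi_2+\Big(\frac c\lambda-\psi_2\Big)\big(1-e^{-\lambda(s\wedge t)}\big)+\Delta e^{-\lambda s}1_{\{s<t\}} .
\end{equation}
Define $\bar K$ in the same way with $1_{\{s\le t\}}$, and extend both bilinearly to measures. For mixed plans $\mu$ of player $I$ and $\nu$ of player $II$ write
\[
G_b(t)=K(\mu;b,t),\qquad F_a(s)=\bar K(a,s;\nu).
\]
The two players are in symmetric positions. Indeed, $-\bar K$ has the form \eqref{K} with the players exchanged and $(c,\psi_1,\psi_2)$ replaced by $(-c,-\psi_2,-\psi_1)$.

\begin{prop}\label{local}
The sojourn game has a value $v\in[\psi_2,\psi_1]$, and both players have optimal mixed plans. The plan $\mu$ is optimal if and only if $G\le v$, and $\nu$ is optimal if and only if $F\ge v$. If both are optimal, then
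\begin{equation}\label{slack}
G=v\quad\nu\text{-a.e.},\qquad F=v\quad\mu\text{-a.e.}
\end{equation}
\end{prop}

\begin{proof}
The sets of plans are compact, $K$ is bounded and lower semicontinuous, and $\bar K$ is bounded and upper semicontinuous. Fan's theorem \cite{Fan} gives $\min\sup=\sup\min$ for a bi-affine function on a product of convex sets, provided the minimizer's set is compact and the function is lower semicontinuous on it. Hence
\[
v:=\min_\mu\sup_\nu K(\mu,\nu)=\sup_\nu\min_\mu K(\mu,\nu).
\]
As $h\downarrow0$ we have $K(a,s;b,t+h)\to\bar K(a,s;b,t)$ and $\bar K(a,s+h;b,t)\to K(a,s;b,t)$. Since $K\le\bar K$, bounded convergence gives
\[
\sup K(\mu;\cdot)=\sup\bar K(\mu;\cdot),\qquad\inf K(\cdot;\nu)=\inf\bar K(\cdot;\nu).
\]
The last expression is upper semicontinuous in $\nu$, so player $II$ also has an optimal plan. The two optimality criteria follow as well. For an optimal pair, $v\le K(\mu,\nu)\le\bar K(\mu,\nu)\le v$, which gives \eqref{slack}. The alarm $0$ shows that $\psi_2\le v\le\psi_1$.
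\end{proof}

Let $B$ be the space of functions $\phi$ on $S$ with $\sup|\phi|/W_0<\infty$. For $\phi\in B$, let $K_i^\phi$ be the kernel \eqref{K} with stopping pay-offs $\psi_1(i),\psi_2(i)$ and
\[
\lambda=\alpha+q_i(a,b),\qquad c=r(i,a,b)+\sum_{j\ne i}q(j|i,a,b)\phi(j).
\]
By Dini's theorem, $\sum_{j\ne i}q(j|i,a,b)W_0(j)$ converges uniformly in $(a,b)$, so $c$ is continuous. Define $\mathcal T\phi(i)$ to be the value of this sojourn game.

\begin{prop}\label{fp}
Under {\bf (B1)} and {\bf (B2)}, the iterates $\mathcal T^n\psi_2$ increase to a fixed point $u\in B$ of $\mathcal T$.
\end{prop}

\begin{proof}
The operator $\mathcal T$ is monotone and $\psi_2\le\mathcal T\phi\le\psi_1$. So $u_n=\mathcal T^n\psi_2$ increases to some $u\in B$. By the uniform convergence just noted, $K_i^{u_n}\to K_i^u$ uniformly for each $i$. Hence $\mathcal Tu=u$.
\end{proof}

\begin{prop}\label{tail}
Under {\bf (B1)} and {\bf (B2)}, for any strategies and any initial state $i$, we have $E\sum_ne^{-\alpha T_n}|\zeta_n|<\infty$ and $E[e^{-\alpha T_n}W_0(i_n)]\to0$.
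\end{prop}

\begin{proof}
Let $E_n$ denote expectation given the past and the plans of stage $n$. Put $\lambda_n=\alpha+q_{i_n}(a_n,b_n)$. By (B1),
\[
W_0(i_n)-E_n\big[e^{-\alpha H_n}1_{\{H_n<\theta_n\}}W_0(i_{n+1})\big]
\ge W_0(i_n)\Big(\frac{\alpha-\beta}{\lambda_n}(1-e^{-\lambda_n\theta_n})+e^{-\lambda_n\theta_n}\Big).
\]
The right side dominates a fixed positive multiple of $E_n|\zeta_n|$. It also dominates $(\alpha-\beta)W_0(i_n)/(\alpha+q(i_n))$. Multiply by $e^{-\alpha T_n}$, take expectations and sum. This proves the first assertion and shows that
\[
\varepsilon_n:=E\big[e^{-\alpha T_n}W_0(i_n)/(\alpha+q(i_n))\big]\to0 .
\]
The same one-step computation shows that $e^{-\beta T_n}W_0(i_n)$ and $e^{-\gamma T_n}W_1(i_n)$ are supermartingales. Put $D_n(x)=E[e^{-xT_n}W_0(i_n)]$. Then $D_n(\beta)\le W_0(i)$, and the Cauchy--Schwarz inequality gives $D_n(\frac{\alpha+\gamma}2)^2\le\varepsilon_nW_1(i)$. Since $D_n$ is log-convex and $\beta<\alpha<\frac{\alpha+\gamma}2$, we get $D_n(\alpha)\to0$.
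\end{proof}

\begin{theorem}\label{value}
Assume {\bf (B1)} and {\bf (B2)}. The game with held actions has value $u$, and $u$ is the only fixed point of $\mathcal T$ in $B$. Choosing optimal mixed plans of $K_i^u$ in each state $i$ gives a stationary saddle point. Conversely, the first mixed plan of any optimal strategy from $i$ is optimal in $K_i^u$.
\end{theorem}

\begin{proof}
Let $u\in B$ be any fixed point. Integration over $H_n$ and $i_{n+1}$ gives
\[
E_n\big[\zeta_n+e^{-\alpha H_n}1_{\{H_n<\theta_n\}}u(i_{n+1})\big]=K^u_{i_n}(a_n,s_n;b_n,t_n).
\]
Let $\mu^n,\nu^n$ be the mixed plans used at stage $n$. By telescoping and Proposition \ref{tail},
\[
J(i,\pi^1,\pi^2)=u(i)+\lim_{N\to\infty}\sum_{n<N}E\Big[e^{-\alpha T_n}\big(K^u_{i_n}(\mu^n,\nu^n)-u(i_n)\big)\Big].
\]
Every summand is non-positive if player $I$ always uses optimal mixed plans, and non-negative if player $II$ does. So $u$ is the value, which proves uniqueness, and these plans form a saddle point.

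Now let $\pi^1$ be optimal, with first mixed plan $\mu$. Let player $II$ use $(b,t)$ first and optimal mixed plans afterwards. The identity gives $u(i)\ge J\ge K^u_i(\mu;b,t)$, so $\mu$ is optimal in $K^u_i$. The argument for player $II$ is symmetric.
\end{proof}

\section{Stopping Distributions for Finite Action Sets}
In this section and the next, $U$ and $V$ are finite. We write a mixed plan $\mu$ as a family of measures $\mu_a$ on $[0,\infty]$, and likewise $\nu$. Put $x_a(t)=\mu_a([t,\infty])$ and $y_b(t)=\nu_b([t,\infty])$. From \eqref{K},
\begin{equation}\label{GF}
\begin{aligned}
G_b(t)&=\psi_2+\int_0^tg_b(s)ds+\Delta\sum_a\int_{[0,t)}e^{-\lambda_{ab}s}\mu_a(ds),\\
F_a(t)&=\psi_1+\int_0^tf_a(s)ds-\Delta\sum_b\int_{[0,t)}e^{-\lambda_{ab}s}\nu_b(ds),
\end{aligned}
\end{equation}
where
\[
g_b(t)=\sum_a(c_{ab}-\lambda_{ab}\psi_2)e^{-\lambda_{ab}t}x_a(t),\qquad
f_a(t)=\sum_b(c_{ab}-\lambda_{ab}\psi_1)e^{-\lambda_{ab}t}y_b(t).
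\]
In particular, $G_b$ and $F_a$ are left-continuous.

\begin{theorem}\label{regular}
In a sojourn game with finite action sets, each player has an optimal mixed plan in which, for every action, the alarm distribution is the sum of a purely atomic measure and a measure with locally bounded density.
\end{theorem}

\begin{proof}
By symmetry we treat player $I$. Let $\mu$ be optimal, let $\mu_a^c$ be the non-atomic part of $\mu_a$, and put $\mu^c=\sum_a\mu_a^c$. The function
\[
\sigma(t)=v-\max_b\bar K(\mu;b,t)=v-\max_bG_b(t+),\qquad 0\le t<\infty,
\]
is non-negative and lower semicontinuous. So $D=\{\sigma=0\}$ is closed.

Fix $N$. For $t\in D$ and $t<t'\le N$, formula \eqref{GF} and $G\le v$ give $\mu^c((t,t'])\le C_N(t'-t)$. Apply this with $t$ the first point of $D$ in a given closed interval. It follows that the restriction of $\mu^c$ to $D$ has a locally bounded density.

Partition $[0,\infty)\setminus D$ into countably many intervals $I_k$ with
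\[
2\|K\|_\infty\,\mu^c(I_k)\le\inf_{I_k}\sigma .
\]
This is possible because $\mu^c$ has no atoms and $\sigma$ is bounded away from zero on compact sets disjoint from $D$. The mean of a bounded random vector lies in the convex hull of its range. We can therefore replace each $\mu_a^c|_{I_k}$ by a finitely supported measure on $I_k$ with the same mass and the same integrals of $e^{-\lambda_{ab}s}$, $b\in V$.

For $t\notin I_k$, the function $s\mapsto K(a,s;b,t)$ on $I_k$ is affine in $e^{-\lambda_{ab}s}$, so the replacement on $I_k$ leaves $G_b(t)$ unchanged. For $t\in I_k$ it changes $G_b(t)$ by at most $\sigma(t)$. Thus $G\le v$ still holds after all the replacements.
\end{proof}

\section{Chattering of Saddle Point Equilibria}
Consider one job that is served by both players. Let $S=\{0,1\}$, $U=V=\{1,2,3,4\}$, $\alpha=1$, $\psi_1\equiv1$ and $\psi_2\equiv-1$. State $0$ is absorbing and has reward rate zero. In state $1$,
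\[
q(0|1,a,b)=(\ell_a-\tfrac12)+(k_b-\tfrac12),\qquad r(1,a,b)=c_{ab}.
\]
Adding a constant to $r,\psi_1,\psi_2$ adds that constant to $J$, so the pay-offs can be made non-negative as in \cite{PS}. We have $u(0)=0$. By Theorem \ref{value}, optimal play in state $1$ is optimal play in the sojourn game with matrix $c$ and $\lambda_{ab}=\ell_a+k_b$.

We take the data $(c,\ell,k)\in\mathbb R^{24}$ close to the \emph{base point}
\[
c^0=\begin{pmatrix}
1&-1&32/3&-45\\
-1&1&32/3&-45\\
-32/3&-32/3&0&380/27\\
45&45&-380/27&0
\end{pmatrix},\qquad \ell^0=k^0=(1,1,1,2).
\]
Throughout, $z=e^{-t}$. Let $\mu^0$ put mass $3/5$ on $(3,\infty)$ and mass $1/5$ on $(4,\infty)$. Let $\mu_1^0=\mu_2^0$ have density $\xi^0/2$, where
\[
\xi^0(t)=\tfrac15(3e^t-12e^{-t})\,1_{[\log2,\log3]}(t).
\]
The function $x^0(t)=\int_t^\infty\xi^0$ equals $1/5$ up to $\log2$ and equals $(13-12z-3/z)/5$ on $[\log2,\log3]$.

\begin{prop}\label{base}
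At the base point the value is $0$, and $\mu^0$ is the only optimal mixed plan of either player. For $\mu=\nu=\mu^0$ we have $F_a=-G_a$ and $f_a=-g_a$, and:
\begin{itemize}
\item[(i)] $G_1=G_2$ vanishes on $[\log2,\log3]$ and is negative elsewhere on $[0,\infty]$;
\item[(ii)] $g_1=g_2<0$ on $(\log2,\infty)$;
\item[(iii)] $G_3$ and $G_4$ are strictly increasing and vanish at $\infty$.
\end{itemize}
\end{prop}

\begin{proof}
For $\mu=\mu^0$,
\begin{align*}
g_1=g_2&=z^2\big(2x^0-\tfrac{26}5+\tfrac{48}5z\big),\\
g_3&=z^2\big(\tfrac{38}3x^0+\tfrac65-\tfrac{299}{135}z\big),\\
g_4&=z^3\big(-42x^0+\tfrac{461}{45}+\tfrac45z\big).
\end{align*}
On $(0,\log2)$ the function $g_1=z^2(48z-24)/5$ is positive, with integral $1$. On $(\log2,\log3]$ it equals $-2z^2\xi^0$. After $\log 3$ it is negative. With \eqref{GF}, this proves (i) and (ii).

We have $g_4>0$ because $x^0\le1/5$. We have $g_3>0$ because $x^0=1/5$ for $z\ge1/2$ and $x^0\ge0$ for $z\le1/2$. Further, $\int z^2\xi^0dt=4/135$ and $\int z^3\xi^0dt=5/432$. Hence
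\begin{align*}
G_3(\infty)&=\tfrac{16}3\big(\tfrac15-\tfrac4{135}\big)+\tfrac4{135}-\tfrac{380}{81}\cdot\tfrac15=0,\\
G_4(\infty)&=-15\big(\tfrac15-\tfrac5{432}\big)+\tfrac5{432}+\tfrac{380}{81}\cdot\tfrac35=0,
\end{align*}
which proves (iii). The negative transpose of $c^0$ is $c^0$ with its first two rows exchanged. So $F_a=-G_a$ and $f_a=-g_a$, the pair $(\mu^0,\mu^0)$ is optimal, and it suffices to prove uniqueness for player $I$.

Let $\mu$ be optimal, and let $G$ and $x_a$ now refer to $\mu$. Apply \eqref{slack} to $(\mu,\mu^0)$. It shows that $\mu_1,\mu_2$ are carried by $[\log2,\log3]$ and that $\mu_3,\mu_4$ are masses $x_3,x_4$ at $\infty$. It also shows that $G_3(\infty)=0$ and, by left-continuity, that $G_1=G_2=0$ on $(\log2,\log3]$. Since
\[
G_1(t)-G_2(t)=2\int_0^te^{-2s}(x_1-x_2)\,ds
\]
and $x_1,x_2$ are constant up to $\log 2$, we get $\mu_1=\mu_2$. There is no atom at $\log3$, because $G_1(\log 3)=0$ and $G_1\le0$. So $x=x_1+x_2$ solves
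\[
x'=x-\tfrac{13}3x_3+24x_4e^{-t}\quad\text{on }(\log2,\log3),\qquad x(\log3)=0 .
\]
With $\chi=x_3-3x_4$, the solution is $x=5x_4x^0+\frac{13}3\chi(1-e^t/3)$. Therefore
\[
\mu=5x_4\mu^0+\chi\mu'+\theta\mu''
\]
for some $\theta$. Here $\mu'$ consists of a unit mass at $(3,\infty)$ and the density $13e^t/9$ on $[\log2,\log3]$, shared equally by actions $1$ and $2$. The measure $\mu''$ is a unit mass at $\log2$, shared in the same way. Now
\[
0=G_1(\log2+)=\chi\big(-\tfrac{17}4-\tfrac{13}{36}\big)+\tfrac\theta4,
\]
so $\theta=166\chi/9$. Next, $K(a,s;3,\infty)>0$ for $a=1,2$, while $K(3,\infty;3,\infty)=0$. Hence $G_3(\infty)$ is a positive multiple of $\chi$. Thus $\chi=\theta=0$, and $\mu=\mu^0$ because both have mass one.
\end{proof}

The next proposition isolates the mechanism of chattering. The limiting system in part (iii) is that of Fuller's problem with an absolute value cost, and self-similar solutions of such problems are classical \cite{Fu,Ma,ZB}. We give a proof because the game supplies only differential inequalities.

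\begin{prop}\label{fuller}
Let $C,\kappa>0$. Let $X,Y$ have Lipschitz derivatives on a compact interval $I$ and satisfy, almost everywhere,
\begin{equation}\label{ineq}
|X''|,|Y''|\le C,\qquad X''Y\le-\kappa|Y|,\qquad Y''X\ge\kappa|X| .
\end{equation}
\begin{itemize}
\item[(i)] There is $L=L(C,\kappa)\ge1$ with the following property. If $E>0$, $8LE\le|I|$, and $|X|+|Y|\le E^2$ and $|X'|+|Y'|\le E$ on $I$, then $X=Y=0$ on the middle half of $I$.
\item[(ii)] Suppose that $X,Y,X',Y'$ vanish at $\tau<\max I$, and that $(X,Y)$ does not vanish identically on any interval $(\tau,\tau+h)$. Then for $t>\tau$ the curve $(X,Y)$ avoids the origin and its polar angle has positive derivative. The angle tends to $-\infty$ as $t\downarrow\tau$. In particular, the zeros of $XY$ after $\tau$ form a sequence $\tau_n\downarrow\tau$.
\item[(iii)] Suppose in addition to (ii) that $X''+\sgn Y\to0$ and $Y''-\sgn X\to0$ as $t\downarrow\tau$, outside a null set. Then
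\[
\frac{\tau_n-\tau}{\tau_{n+1}-\tau}\longrightarrow\varphi+\sqrt\varphi,\qquad\varphi=\frac{1+\sqrt5}2 .
\]
\end{itemize}
\end{prop}

\begin{proof}
The function $\omega=XY'-YX'$ satisfies $\omega'\ge\kappa(|X|+|Y|)$.

(i) We have $|\omega|\le E(|X|+|Y|)\le E^3$, so $\omega'\ge\kappa|\omega|/E$. Positive values of $\omega$ thus grow exponentially forwards in time, and negative values grow in modulus backwards. Let $I'$ be $I$ with length $LE$ removed at each end. Then $|\omega|\le E^3e^{-\kappa L}$ on $I'$, and so
\[
\int_{I'}(|X|+|Y|)\le2E^3e^{-\kappa L}/\kappa .
\]
For $[t,t+E]\subset I'$, consider the function $s\mapsto E^{-2}X(t+Es)$ on $[0,1]$. It and its first derivative are bounded by $1$, its second derivative is bounded by $C$, and its $L^1$ norm is at most $2e^{-\kappa L}/\kappa$. By the Arzel\`a--Ascoli theorem its $C^1$ norm is at most $1/8$ once $L$ is large in terms of $C$ and $\kappa$. The same holds for $Y$. So the assumed bounds hold on $I'$ with $E/2$ in place of $E$. Iterating removes a total length $2LE\le|I|/4$ at each end, which proves (i).

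(ii) The hypothesis gives $\omega>0$ after $\tau$. So the curve avoids the origin, and its angle has derivative $\omega/(X^2+Y^2)>0$. If the angle had a finite limit at $\tau$, the curve would stay in one open quadrant on some $(\tau,\tau+h)$. Integrating \eqref{ineq} twice from $\tau$ would then give both $\sgn X=-\sgn Y$ and $\sgn Y=\sgn X$, which is impossible.

(iii) Take $\tau=0$. Suppose first that $X''=-\sgn Y$ and $Y''=\sgn X$ exactly. Then $X'Y'+|Y|-|X|$ is constant, hence zero. The system is invariant under the rotation $(X,Y)\mapsto(Y,-X)$. At a zero of $XY$, rotate so that $Y=0<X$, and put $A=X'$ and $B=Y'$. Then $B>0$ because $\omega>0$, and $X=AB$, so $A>0$. Until the next zero, with $s$ the elapsed time,
\[
X=AB+As-s^2/2,\qquad Y=Bs+s^2/2 .
\]
Put $\vartheta=B/A$ and $\sigma=\sqrt{1+2\vartheta}$. The next zero comes after time $A(1+\sigma)$. After rotating again, the new values are
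\[
\tilde A=\tfrac12A(1+\sigma)^2,\qquad\tilde B=A\sigma,\qquad\tilde\vartheta=\frac{2\sigma}{(1+\sigma)^2}\in(0,\tfrac12].
\]
The map $\vartheta\mapsto\tilde\vartheta$ is a contraction, since its derivative has modulus $2(\sigma-1)/(\sigma(1+\sigma)^3)\le1/4$. Every zero has infinitely many predecessors, so $\vartheta$ always equals the fixed point. The gaps between zeros, and hence the zeros, thus form a geometric progression with ratio $\rho=(1+\sigma)^2/2>1$.

The fixed point equation is $(\sigma^2-1)\rho=2\sigma$. Together with $\sigma^2-1=2(\rho-\sigma-1)$ it gives $1+\sigma=(\rho^2+1)/(\rho+1)$. Hence $(\rho^2+1)^2=2\rho(\rho+1)^2$, which means $\rho+1/\rho=2\varphi$. So $\rho=\varphi+\sqrt\varphi$.

In the general case, the pairs $(X_n,Y_n)(t)=\tau_n^{-2}(X,Y)(\tau_nt)$ satisfy \eqref{ineq} on $[0,2]$ for large $n$ and are precompact in $C^1$. Any limit $(\bar X,\bar Y)$ has $\bar X''=-\sgn\bar Y$ where $\bar Y\ne0$, and $\bar Y''=\sgn\bar X$ where $\bar X\neq0$. The limit cannot vanish on an interval, since (i) would then force $(X_n,Y_n)$ to vanish on a subinterval for large $n$. So (ii) applies to the limit, which therefore solves the exact system almost everywhere. It lies on an axis at $t=1$, and a quarter turn earlier at $t=1/\rho$. The polar angles, measured from their values at $t=1$, converge locally uniformly on $(0,2]$ to a strictly increasing function. Hence $\tau_{n+1}/\tau_n\to1/\rho$.
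\end{proof}

We now come to the main theorem. Put
\[
d_a=c_{a1}-c_{a2}+k_1-k_2 .
\]
At the base point, $d=(2,-2,0,0)$.

\begin{theorem}\label{main}
There is $\delta>0$ such that the following holds on the non-empty open set of data $(c,\ell,k)$ that lie at distance less than $\delta$ from the base point and satisfy $d_3>|d_4|$. For every optimal pair $(\mu,\nu)$ in state $1$ there are times $\tau_1>\tau_2>\cdots\downarrow\tau>0$ with these properties.
\begin{itemize}
\item[(i)] On each interval $(\tau_{n+1},\tau_n)$, exactly one of the measures $\mu_a$ and exactly one of the measures $\nu_b$ is non-zero. These two measures have densities there that lie between positive constants independent of $n$.
\item[(ii)] As time increases, the corresponding pair $(a,b)$ runs through the cycle
\[
(1,1)\to(1,2)\to(2,2)\to(2,1)\to(1,1).
\]
\item[(iii)] If the data differ from the base point only in that $c_{31}=c^0_{31}+\varepsilon$ with $0<\varepsilon<\delta$, then $(\tau_n-\tau)/(\tau_{n+1}-\tau)\to\varphi+\sqrt\varphi\approx2.89$.
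\end{itemize}
\end{theorem}

\begin{proof}
Below, $o(1)$ denotes a quantity that tends to $0$ with $\delta$, uniformly in the data, the optimal pair and the times considered. The positive constants $C,\kappa$ may change from line to line, but do not depend on these or on small $\delta$.

\medskip\noindent\emph{Step 1: stability.} Let the data tend to the base point. The kernels converge uniformly, so $v\to0$. By semicontinuity, any weak limit of optimal plans is optimal at the base point, and so equals $\mu^0$. This measure has no atom at a finite time. Hence the monotone functions $x_a,y_b$ converge uniformly on bounded intervals. Integrating by parts in \eqref{GF}, we see that $f,g,F,G$ converge uniformly on $[0,\infty]$.

Put $\bar\mu=\mu_1+\mu_2$, $\bar\nu=\nu_1+\nu_2$ and $I_0=[\log\frac94,\log4]$. For small $\delta$, Proposition \ref{base} and \eqref{slack} give the following.
\begin{itemize}
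\item[(a)] On $[0,\log4]$ we have $F_3,F_4>v>G_3,G_4$, so $\mu_3,\mu_4,\nu_3,\nu_4$ vanish there.
\item[(b)] $\bar\mu$ and $\bar\nu$ vanish on $[\log4,\infty]$.
\item[(c)] $g_1,g_2\le-\kappa$ and $f_1,f_2\ge\kappa$ on $I_0$.
\item[(d)] The last point $t^*$ of the support of $\bar\mu+\bar\nu$ lies in $(\log\frac{11}4,\log4]$.
\end{itemize}

\medskip\noindent\emph{Step 2: there are no gaps or atoms before $t^*$.} The argument is of a kind familiar from wars of attrition \cite{HWW}. Put $R_b=v-G_b$, $P_a=F_a-v$, $R=R_1\wedge R_2$ and $P=P_1\wedge P_2$. These functions are non-negative and left-continuous. By \eqref{slack}, $R=0$ holds $\bar\nu$-a.e.\ and $P=0$ holds $\bar\mu$-a.e. For $t<t'$ in $I_0$, formula \eqref{GF} with (a) and (c) gives
\begin{equation}\label{incr}
\begin{aligned}
\kappa(t'-t)-C\bar\mu[t,t')&\le R(t')-R(t)\le C(t'-t)-\kappa\bar\mu[t,t'),\\
\kappa(t'-t)-C\bar\nu[t,t')&\le P(t')-P(t)\le C(t'-t)-\kappa\bar\nu[t,t').
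\end{aligned}
\end{equation}

We claim that $P=R=0$ on $(\log\frac94,t^*]$. Suppose that $R(t)>0$ at an interior point $t$. Then $R>0$ on some $[t-h,t]$, so $\bar\nu$ vanishes there, and \eqref{incr} gives $P(t)>0$. In the same way $P(t)>0$ implies $R(t)>0$. So suppose that both are positive. Let $t'$ be the first point of the support of the restriction of $\bar\mu+\bar\nu$ to $[t,\infty]$. It exists because $t<t^*$, and $t'<\log4$ by (b). By \eqref{incr}, $P(t')$ and $R(t')$ are positive, so neither measure has an atom at $t'$. By \eqref{incr} again, $P$ and $R$ are positive on some $[t',t'+h)$. Both measures vanish on that interval, contrary to the choice of $t'$. This proves the claim, the endpoint $t^*$ following by left-continuity.

Let $I=[\log\frac52,t^*]$. Its length is at least $\log\frac{11}{10}$. There is no atom at $t^*$: use (b) if $t^*=\log4$, and otherwise the upper bounds in \eqref{incr} with $t=t^*$. By \eqref{incr} and the claim, the measures $\mu_a,\nu_b$ have densities $\xi_a,\eta_b$ on $I$, with
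\begin{equation}\label{dens}
\kappa\le\xi_1+\xi_2\le C,\qquad\kappa\le\eta_1+\eta_2\le C .
\end{equation}
In particular $x_a,y_b,R_b,P_a$ are Lipschitz on $I$, and $x_1(t^*)=x_2(t^*)=0$.

\medskip\noindent\emph{Step 3: the switching functions.} On $I$ put
\[
\hat X=e^{k_2t}R_2-e^{k_1t}R_1,\qquad\hat Y=e^{\ell_2t}P_2-e^{\ell_1t}P_1 .
\]
By \eqref{slack}, almost everywhere,
\begin{equation}\label{bang}
\begin{aligned}
&\eta_2=0\ \text{ where }\hat X>0,&\qquad&\eta_1=0\ \text{ where }\hat X<0,\\
&\xi_2=0\ \text{ where }\hat Y>0,&&\xi_1=0\ \text{ where }\hat Y<0 .
\end{aligned}
\end{equation}
Because the rates are additive, \eqref{GF} gives
\[
e^{k_bt}R_b'=-\sum_ae^{-\ell_at}\big[(c_{ab}+\ell_a+k_b)x_a+2\xi_a\big],
\]
in which the density terms do not depend on $b$. They therefore cancel in $\hat X'$. Using $R_1\wedge R_2=0$, we obtain
\[
\hat X'=\hat k\hat X+e^{-t}p,\qquad p=\sum_ad_ae^{(1-\ell_a)t}x_a,
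\]
where $\hat k=k_2$ on $\{\hat X>0\}$ and $\hat k=k_1$ elsewhere. Set
\[
X=\hat X\exp\Big(-\int_{\min I}^t\hat k\Big),\qquad m=\exp\Big(-t-\int_{\min I}^t\hat k\Big).
\]
Then $X'=mp$, with $\kappa\le m\le C$ and $|m'|\le C$. So $X'$ is Lipschitz. By Step 1 and $\mu^0_1=\mu^0_2$, we have $p=o(1)$. Also $d_a(1-\ell_a)=o(1)$ for each $a$, so $p'=-2(\xi_1-\xi_2)+o(1)$. Thus
\[
X''=-2m(\xi_1-\xi_2)+o(1).
\]

Define $Y$ from $\hat Y$ in the same way, with $\ell$ in place of $k$. Then $Y'=\tilde m\tilde p$, where $\tilde m$ obeys the same bounds as $m$ and
\[
\tilde p=\sum_b(c_{2b}-c_{1b}+\ell_1-\ell_2)e^{(1-k_b)t}y_b .
\]
At the base point the four coefficients in parentheses are $-2,2,0,0$. Hence $\tilde p=o(1)$ and
\[
Y''=2\tilde m(\eta_1-\eta_2)+o(1).
\]
By \eqref{dens} and \eqref{bang}, the pair $(X,Y)$ satisfies \eqref{ineq} on $I$ for small $\delta$, with constants independent of $\delta$.

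\medskip\noindent\emph{Step 4: chattering.} We have seen that $X'$ and $Y'$ are $o(1)$. So are $X$ and $Y$, because $|X|\le C|G_1-G_2|$ and $|Y|\le C|F_1-F_2|$. By Proposition \ref{fuller}(i), $X=Y=0$ on the middle half of $I$ when $\delta$ is small. At the right end of $I$, however,
\[
p(t^*)=d_3e^{(1-\ell_3)t^*}x_3(t^*)+d_4e^{(1-\ell_4)t^*}x_4(t^*)>0 .
\]
Indeed, the weight of $d_3$ is $\frac35+o(1)$, that of $d_4$ is at most $\frac15+o(1)$, and $d_3>|d_4|$. So $X'(t^*)\ne0$.

Consider the largest interval containing the middle half of $I$ on which $X=Y=0$. Its right endpoint $\tau$ is smaller than $t^*$, and Proposition \ref{fuller}(ii) applies at $\tau$. So $(X,Y)$ makes infinitely many counterclockwise turns after $\tau$. With (a), \eqref{dens} and \eqref{bang}, this proves (i) and (ii).

\medskip\noindent\emph{Step 5: the ratio.} In case (iii), $d_3=\varepsilon$ and $d_4=0$. Up to positive constant factors, which we drop, $X=G_1-G_2$ and $Y=F_2-F_1$. Thus
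\[
X'=g_1-g_2=e^{-2t}(2x_1-2x_2+\varepsilon x_3),\qquad Y'=f_2-f_1=2e^{-2t}(y_2-y_1).
\]
Since $x_3$ is constant on $I$,
\[
X''=-2X'-2e^{-2t}(\xi_1-\xi_2),\qquad Y''=-2Y'+2e^{-2t}(\eta_1-\eta_2).
\]
On an interval $(\tau_{n+1},\tau_n)$ with pair $(a,b)$, the functions $G_b$ and $F_a$ are constant. So $2e^{-2t}\xi_a=-g_b$ and $2e^{-2t}\eta_b=f_a$ there. As $t\downarrow\tau$, these quantities tend to
\[
A=-g_1(\tau)=-g_2(\tau)>0\qquad\text{and}\qquad B=f_1(\tau)=f_2(\tau)>0,
\]
while $X',Y'\to0$. Proposition \ref{fuller}(iii) now applies to $(X/A,Y/B)$.
\end{proof}

Suppose now that nature draws $a$ and $b$ independently from given distributions, and tells $a$ only to player $I$ and $b$ only to player $II$. The players choose only their alarms, and the pay-off is \eqref{K}. This is a Dynkin game with partially observed scenarios in the sense of \cite[Section 3.1]{DMP}. Its pay-off processes are the deterministic functions $\frac{c_{ab}}{\lambda_{ab}}(1-e^{-\lambda_{ab}t})\pm e^{-\lambda_{ab}t}$.

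\begin{cor}\label{types}
There is a game of this kind, with four types per player, that has a saddle point and in which every saddle point has the following property. For each player, the support of the stopping time of type $1$ has infinitely many connected components in a bounded interval.
\end{cor}

\begin{proof}
Take data as in Theorem \ref{main}(iii) with $\varepsilon$ small, and an optimal pair $(\mu,\nu)$. Let nature use the action distributions of $\mu$ and $\nu$. Strategies are then mixed plans with these action distributions, so $(\mu,\nu)$ is a saddle point and the value is $v$.

Let $\tilde\mu$ be any optimal strategy of player $I$, with associated functions $\tilde G,\tilde g$. Delaying the alarms of $\nu$ by $h\downarrow0$ gives $\bar K(\tilde\mu,\nu)\le v$. So $\tilde\mu$ is carried by $\{F=v\}$. Hence types $3$ and $4$ do not stop in $[0,\log4]$, and on $(\tau_{n+1},\tau_n)$ only the type that stops under $\mu$ can stop under $\tilde\mu$. On $I$ we have $z\le2/5$, and so for $b=1,2$,
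\[
\tilde g_b\le z^2\big(\tfrac35-\tfrac{26}5+\tfrac{48}5z\big)+o(1)<0 .
\]
Since $\nu$ is a best reply to $\tilde\mu$, each $\tilde G_b$ equals its supremum $\nu_b$-a.e. If $\tilde\mu$ had no mass on an open subinterval of $(\tau_{n+1},\tau_n)$, then $\tilde G_1$ and $\tilde G_2$ would be strictly decreasing there. This is impossible, because $\nu_1+\nu_2$ has positive density there. So $\tilde\mu_1$ and $\mu_1$ have the same support in $(\tau,\tau_1)$. The argument for player $II$ is symmetric.
\end{proof}

\section{Examples}
Assume (A1) and (A2) of \cite{PS}, and let $u^*$ be the value obtained there with averaged rates. Suppose that in each state $i$ the function $r(i,a,b)+\sum_jq(j|i,a,b)u^*(j)$ has a saddle point $(a^*,b^*)$ in pure actions. Then $u=u^*$. To see this, consider $K_i^{u^*}$. If $u^*(i)<\psi_1(i)$, the dynamic programming inequalities of \cite{PS} give $c(a^*,b)/\lambda(a^*,b)\le u^*(i)$ for all $b$. Since also $\psi_2(i)\le u^*(i)$, the plan $(a^*,\infty)$ concedes at most $u^*(i)$. If $u^*(i)=\psi_1(i)$, the alarm $0$ does the same. By symmetry $\mathcal Tu^*=u^*$, and Theorem \ref{value} applies. This covers the queue of \cite[Section 4]{PS} whenever it satisfies those assumptions, because its rates and rewards are both additive in the two actions. In Section 5 the rates are additive but the rewards are not.

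In general the two values differ. Take $S=\{0,1\}$, with state $0$ absorbing and of reward rate zero. Let $U=V=\{1,2\}$, $\alpha=1$, $\psi_2\equiv0$, $\psi_1\equiv1$, and
\[
q(0|1,1,b)=1,\qquad q(0|1,2,b)=3,\qquad r(1,\cdot,\cdot)=\begin{pmatrix}2&-2\\-4&4\end{pmatrix}.
\]
As before, a constant can be added to make the pay-offs non-negative. The displayed matrix game has value $0$, so $u^*\equiv0$. The matrix $c/\lambda$ is that of matching pennies. So the value is also $0$ if actions are held and stopping is allowed only at decision epochs.

In our game, let player $II$ use the plan $(1,\infty)$ with probability $5/13$ and the plan $(2,\frac12\log2)$ with probability $8/13$. Against $(1,\infty)$ and $(2,\infty)$ she obtains
\[
\tfrac5{13}-\tfrac8{13}\cdot\tfrac12=\tfrac1{13}\qquad\text{and}\qquad-\tfrac5{13}+\tfrac8{13}\cdot\tfrac34=\tfrac1{13}.
\]
Player $I$ cannot lower these amounts by stopping, because $c/\lambda\le\psi_1$ and $\psi_2<\psi_1$. Hence $u(1)\ge1/13>u^*(1)$.

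\begin{thebibliography}{99}

\bibitem{BBPS} A. Bhabak, B. Bose, C. Pal and S. Saha, Partially observable semi-Markov zero-sum stopping game with first-passage risk probability criterion, arXiv:2611.36582.

\bibitem{BM} P. Brunovsk\'y and J. Mallet-Paret, Switchings of optimal controls and the equation $y^{(4)}+|y|^\alpha\operatorname{sign}y=0$, $0<\alpha<1$, \v{C}asopis P\v{e}st. Mat. 110 (1985), 302--313.

\bibitem{DMP} T. De Angelis, N. Merkulov and J. Palczewski, On the value of non-Markovian Dynkin games with partial and asymmetric information, Ann. Appl. Probab. 32 (2022), 1774--1813.

\bibitem{DPS} T. De Angelis, J. Palczewski and J. Smith, Martingale theory for Dynkin games with asymmetric information, arXiv:2510.15616.

\bibitem{Dy} E. B. Dynkin, Game variant of a problem on optimal stopping, Soviet Math. Dokl. 10 (1969), 270--274.

\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), 42--47.

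\bibitem{Fe} E. A. Feinberg, Continuous time discounted jump Markov decision processes: a discrete-event approach, Math. Oper. Res. 29 (2004), 492--524.

\bibitem{Fu} A. T. Fuller, Relay control systems optimized for various performance criteria, Proc. First IFAC Congress (Moscow, 1960), Butterworths, 1961.

\bibitem{GG} F. Gensbittel and C. Gr\"un, Zero-sum stopping games with asymmetric information, Math. Oper. Res. 44 (2019), 277--302.

\bibitem{GR} M. K. Ghosh and K. S. M. Rao, Zero-sum stochastic games with stopping and control, Oper. Res. Lett. 35 (2007), 799--804.

\bibitem{GZ} X. Guo and Z. Zheng, Continuous-time zero-sum Markov games with control and stopping, arXiv:2612.38691.

\bibitem{HWW} K. Hendricks, A. Weiss and C. Wilson, The war of attrition in continuous time with complete information, Internat. Econom. Rev. 29 (1988), 663--680.

\bibitem{Ku} I. Kupka, The ubiquity of Fuller's phenomenon, in: Nonlinear Controllability and Optimal Control, Dekker, 1990, 313--350.

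\bibitem{LS} A. K. Lal and S. Sinha, Zero-sum two-person semi-Markov games, J. Appl. Probab. 29 (1992), 56--72.

\bibitem{Ma} C. Marchal, Chattering arcs and chattering controls, J. Optim. Theory Appl. 11 (1973), 441--468.

\bibitem{PS} C. Pal and S. Saha, Continuous-time zero-sum stochastic game with stopping and control, arXiv:2006.01420.

\bibitem{TV} N. Touzi and N. Vieille, Continuous-time Dynkin games with mixed strategies, SIAM J. Control Optim. 41 (2002), 1073--1088.

\bibitem{ZB} M. I. Zelikin and V. F. Borisov, Theory of Chattering Control, Birkh\"auser, 1994.

\end{thebibliography}

\end{document}
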